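\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[margin=1in]{geometry}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\crefname{fact}{Fact}{Facts}

\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Kref}{K_{\mathrm{ref}}}

\title{Learning Slater determinants from polylogarithmically many measurement bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known efficient single-copy algorithms for learning a Slater determinant use polynomially many measurement bases, and their copy complexity is polynomially larger than the number of parameters.
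We remove both overheads at once.
We show that an $n$-electron, $m$-mode Slater determinant can be learned to infidelity $\epsilon$, with constant probability and in polynomial time, from $O(n(m-n)(\epsilon^{-1}+\log^3 m))$ copies.
The copies are measured one at a time in $O(\log^3 m)$ random orbital bases, all chosen in advance.
For $\epsilon=O(1/\log^3 m)$ the number of copies is optimal, even among collective measurements.
The algorithm erases some electrons from each recorded outcome and follows the gradient of the likelihood of those that remain.
Its analysis rests on a bound on the Fisher information that survives this erasure in a single basis.
\end{abstract}

\section{Introduction}

Slater determinants are the mean-field states of electronic structure, and they form one of the few families of many-body states that can be learned efficiently.
An experiment that learns one has two main costs: the number of copies of the state, and the number of different measurement circuits that must be compiled and calibrated.
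We give a non-adaptive algorithm for which the first cost is optimal at moderately high accuracy and the second is polylogarithmic.

\paragraph{Slater determinants and orbital bases}

An $n$-electron, $m$-mode Slater determinant is specified by its one-body reduced density matrix (1-RDM), which is a rank-$n$ orthogonal projector $K$ on $\mathbb C^m$.
For $U\in\mathrm U(m)$ write $X^U=UXU^\dagger$.
To measure in the \emph{orbital basis} $U$ is to apply the number-conserving Gaussian unitary that takes $K$ to $K^U$ and read out the set $S\subset[m]$ of occupied modes.
The outcome has size $n$ and is determinantal:
\begin{align}
\Pr[T\subset S]=\det (K^U)_{T,T}\qquad\text{for all }T\subset[m].\label{eq:dpp}
\end{align}
If $\theta_1,\dots,\theta_n$ are the principal angles between two rank-$n$ projectors $K$ and $P$, we set
\begin{align}
d(K,P)=\tfrac12\norm{K-P}_F^2=\sum_i\sin^2\theta_i .
\end{align}
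The fidelity of the corresponding states is $\prod_i\cos^2\theta_i\ge 1-d(K,P)$.

\paragraph{Learning by estimating the 1-RDM}

O'Gorman used fermionic classical shadows to estimate each entry of $K$, and obtained the following.

\begin{theorem}[\cite{OG22}]\label{thm:source}
For $\epsilon\le n/m$, a Slater determinant can be learned to infidelity $\epsilon$ with probability $1-\delta$, in polynomial time, from non-adaptive single-copy measurements of $O(n^2m^7\log(m/\delta)/\epsilon^2)$ copies.
\end{theorem}

Aaronson and Grewal~\cite{AG23} gave an algorithm with $O(m)$ bases and $O(n^2m^3/\epsilon^2)$ copies.
Bittel et al.~\cite{BMEL25} learn any pure Gaussian state from $\tilde O(m^3/\epsilon)$ copies.
The best bound we know of for an efficient single-copy algorithm is $O(n^2m\log(m/\delta)/\epsilon)$, due to Christensen and Zhao~\cite[Theorem 3.8]{CZ26}.
It uses Low's shadows~\cite{Low22}, with a new Haar-random orbital basis for every copy.
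With collective measurements, $O(m^2/\epsilon)$ copies suffice for all Gaussian states~\cite{CFG+26}, and for pure states the measurement can be implemented efficiently~\cite{PGM26}.
For mixed Gaussian states, single-copy measurements need a number of copies cubic in $m$~\cite{Rub26}.
Copy-optimal tomography with few settings is known for unstructured pure states~\cite{CK26}, at a cost proportional to the dimension of the Hilbert space.

The single-copy algorithms in \cite{OG22,AG23,BMEL25,CZ26} use only the mean occupation of each mode in each basis.
A basis supplies at most $m$ such numbers, while $K$ has $2n(m-n)$ real parameters.
Mean occupations therefore cannot determine $K$ from fewer than $\min\{n,m-n\}$ bases.

\paragraph{Learning from few bases}

Our main result uses the correlations among all the occupation numbers.

\begin{restatable}{theorem}{mainthm}\label{thm:main}
Let $\ket\psi$ be an $m$-mode, $n$-electron Slater determinant with $\bar n=\min\{n,m-n\}\ge1$, and let $\epsilon,\delta\in(0,1/2)$.
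There is an algorithm that, given $m,n,\epsilon,\delta$, draws
\begin{align*}
O\left(\log^3 m\,\log(1/\delta)\right)
\end{align*}
independent Haar-random orbital bases, and measures
\begin{align*}
O\left(n(m-n)\left(\epsilon^{-1}+\log^3m\right)\log(1/\delta)\right)
\end{align*}
copies of $\ket\psi$ in them, one at a time and non-adaptively.
After $\mathrm{poly}(m,\epsilon^{-1},\log(1/\delta))$ classical time it outputs a Slater determinant $\ket{\hat\psi}$ such that $\abs{\braket{\hat\psi|\psi}}^2\ge1-\epsilon$ with probability at least $1-\delta$.

Each measurement uses $O(\bar n+\log m)$ ancillary modes, prepared in a computational basis state.
If $\bar n$ exceeds an absolute constant, the ancillas can be dropped at the price of $O(m^2\log^2m\log(1/\delta))$ further copies.
\end{restatable}

At any constant filling, the stated bounds thus hold without ancillas, and the number of bases drops from $\Omega(m)$ to $O(\log^3m)$.
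For $n\le m/2$ and constant $\delta$, the number of copies is smaller than in \cite{CZ26} by a factor of order $n\log m$ when $\epsilon\le1/\log^3m$, and by a factor of order at least $n/\log^2m$ in general.
A standard argument, given in \cref{sec:lower}, shows that the leading term cannot be improved.

\begin{restatable}{lemma}{lowerlem}\label{lem:lower}
Any measurement of $N$ copies that learns every $m$-mode, $n$-electron Slater determinant to infidelity $\epsilon\le1/2$ with probability $2/3$ has $N\ge n(m-n)/(11\epsilon)-m$.
\end{restatable}

\begin{remark}
The probability in \cref{thm:main} is over the bases and the outcomes, for each fixed $\ket\psi$.
As in \cite{OG22}, classical linear algebra is taken to be exact.
We have not optimized constants, and we do not know whether $O(1)$ bases suffice for the same guarantee.
\end{remark}

\paragraph{The thinned score}

From now on $n\le m/2$, $q=m-n$, and $D=nq$.
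Let $P=VV^\dagger$ be the current estimate of $K$, where $V$ is $m\times n$ and $(V\ V_\perp)$ is unitary.
Fix $1\le k\le n-1$.
Given an outcome $S$ in the basis $U$, we erase $k$ of its elements uniformly at random and call the remainder $T$.
By \cref{eq:dpp},
\begin{align}
\Pr\nolimits_K[T]=\det(K^U)_{T,T}\Big/\binom nk .
\end{align}
We write $\E_K$ for expectation under this law with $U$ fixed, $\E_P$ for the same with $P$ in place of $K$, and $\E_U$ for the Haar average.
Let $U_T$ consist of the rows of $U$ indexed by $T$, and let $G=U_TV$ and $H=U_TV_\perp$.
Our statistic is the $q\times n$ matrix
\begin{align}
Z=H^\dagger(GG^\dagger)^{-1}G .
\end{align}
It is the gradient of the log-likelihood of $T$.
Indeed, let $K_A$ be the projector onto the range of $V+V_\perp A$, and let $\ip{A,B}=\Tr A^\dagger B$.
Differentiating $\log\det\left((G+tHA)(G+tHA)^\dagger\right)$ gives
\begin{align}
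\frac{d}{dt}\Big|_{t=0}\log\Pr\nolimits_{K_{tA}}[T]=2\re\ip{Z,A}.\label{eq:score}
\end{align}

Averaged over bases, $Z$ points from $P$ towards $K$ as long as $d(K,P)$ is small compared with $k$.
This includes states whose fidelity is exponentially small.

\begin{restatable}{lemma}{haarlem}\label{lem:haar}
Let $s=d(K,P)$, $\Delta=V_\perp^\dagger KV$, $\kappa=\frac{n-k}{n(k+1)}$, and $\chi_U^2=\E_P\left[(\Pr_K[T]/\Pr_P[T]-1)^2\right]$. Then
\begin{enumerate}
\item[(a)] $\norm{\kappa^{-1}\E_U\E_KZ-\Delta}_F\le s^{3/2}/k$;
\item[(b)] $\E_U\chi_U^2\le e^{2s/k}-1$;
\item[(c)] $\E_U\E_P\norm Z_F^2=\kappa D$ and $\E_U\E_P\norm Z_F^4\le(D/k)^2$.
\end{enumerate}
\end{restatable}

To use few bases, we need a single basis to be nearly as informative as the Haar average.
The Fisher information of $T$ in the direction $A$ is
\begin{align}
\mathcal I_{U,k}(A)=\E_P\left[(2\re\ip{Z,A})^2\right].
\end{align}
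Its average over unit directions is $2\kappa\approx2/k$.
The danger is that in a given basis it is concentrated on a few directions.
Our main technical lemma says that, up to logarithms, the only exceptional directions are those that change the mean occupations.
Let
\begin{align}
\mathcal N_U=\left\{A\in\mathbb C^{q\times n}:\text{$(V_\perp AV^\dagger)^U$ has zero diagonal}\right\},
\end{align}
a subspace of codimension at most $m$, and let $\Pi_U$ be the orthogonal projection onto it.

\begin{restatable}{lemma}{fisherlem}\label{lem:fisher}
For almost every $U$, $\mathcal I_{U,k}(A)\le4\norm A_F^2$ for all $A$.
Moreover, there is $\Lambda=O(\log^2m)$ such that, with probability at least $1-m^{-4}$ over $U$,
\begin{align*}
\mathcal I_{U,k}(A)\le\frac{\Lambda}{k}\norm A_F^2\qquad\text{for all }A\in\mathcal N_U\text{ and }1\le k\le n-1 .
\end{align*}
\end{restatable}
\noindent
Both lemmas are proven in \cref{sec:score}.

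\paragraph{The algorithm}

We start from a coarse estimate, which \cref{sec:coarse} extracts from pair correlations.
Below, $n_0$ is a sufficiently large absolute constant.

\begin{restatable}{lemma}{coarselem}\label{lem:coarse}
Let $n_0\le n\le m/2$, and let $\eta>0$ be a constant.
With probability $0.99$, a rank-$n$ projector $P_0$ within $\eta$ of $K$ in operator norm can be found in polynomial time from non-adaptive measurements that use either
\begin{enumerate}
\item[(a)] $O(\log m)$ Haar-random bases, $O(D\log^3m)$ copies, and $O(n+\log m)$ ancillary modes; or
\item[(b)] $O(\log^2m)$ Haar-random bases, $O(m^2\log^2m)$ copies, and no ancillas.
\end{enumerate}
\end{restatable}

We then repeatedly move the estimate along the sample mean of $\kappa^{-1}\Pi_UZ$.
Each step reads the data from $O(\log^2m)$ bases and halves our bound on $d(K,P)$, and $k$ decreases along with that bound.
After $O(\log m)$ steps the error is polynomially small, and one last group of $O(\log m)$ bases reduces it to any desired level.
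The current estimate enters only the classical processing, so all the data can be taken beforehand.
The details are in \cref{sec:learning}.

\section{Acknowledgements}

Several ingredients are borrowed.
Spectral initialization followed by local refinement is the usual scheme in phase retrieval~\cite{NJS13,CLS15}, and appending a known reference to the signal is the idea of holographic phase retrieval~\cite{BSL+19}.
Aaronson and Grewal~\cite{AG23} discuss how pair correlations reveal the moduli of the entries of $K$, and why those from a single basis are not enough.
Pseudoinverses of determinant-weighted random matrices, such as $Z$, are studied in work on volume sampling~\cite{DWH22}.
The proof of \cref{lem:fisher} uses the sequential sampler of Hough et al.~\cite{HKPV06}, and its first assertion is an instance of the Braunstein--Caves inequality~\cite{BC94}.
\Cref{lem:lower} follows the argument for unstructured pure states that goes back to Hayashi~\cite{Hay98}.

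\appendix

\section{Statistics of the thinned score}\label{sec:score}

\subsection{Additional notation}

We write $\norm\cdot$ for the operator norm, $\abs\cdot$ for the length of a vector, and $\norm\xi_{L^r}=(\E\abs\xi^r)^{1/r}$.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
A Gaussian matrix has independent standard complex Gaussian entries.
Throughout, $p=n-k$.

Almost surely every $n\times n$ minor of $UV$ is nonzero, and we assume this.
Then every $T$ has $\Pr_P[T]>0$, and \cref{eq:score} gives $\E_PZ=0$.

Everything we do is covariant under a change of the frames $V$ and $V_\perp$.
In the analysis we may therefore use principal vectors, so that
\begin{align}
K=WW^\dagger,\qquad W=V\mathsf C+V_\perp\mathsf S,\qquad \Delta=\mathsf{SC}.\label{eq:cs}
\end{align}
Here $\mathsf C=\diag(\cos\theta_i)$, and $\mathsf S$ is the $q\times n$ diagonal matrix with entries $\sin\theta_i$.
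Recall that $\norm{K-P}=\max_i\sin\theta_i$.

For Hermitian $Y$, let $\round(Y)$ be the projector onto its top $n$ eigenvectors.
Ties among eigenvectors are always broken uniformly at random.

\subsection{Useful facts}

\begin{fact}\label{fact:round}
In both the operator and Frobenius norms, $\round(Y)$ is at most twice as far from $K$ as $Y$ is.
If $Y=K+E_1+E_2$, then $d(K,\round(Y))\le2\left(\norm{E_1}_F+\sqrt{2n}\norm{E_2}\right)^2$.
\end{fact}
\begin{proof}
By the Weyl and Hoffman--Wielandt inequalities, $P=\round(Y)$ is a nearest rank-$n$ projector to $Y$ in both norms. This gives the first claim.
For the second, $\ip{P-K,Y}\ge0$ implies $d(K,P)=\ip{K-P,K}\le\ip{P-K,E_1+E_2}$, and $P-K$ has rank at most $2n$ and Frobenius norm $\sqrt{2d(K,P)}$.
\end{proof}

\begin{fact}[Matrix Bernstein inequality~\cite{Tro12}]\label{fact:bernstein}
Let $X$ be a random Hermitian $\ell\times\ell$ matrix with $\norm X\le b$ and $\norm{\E X^2}\le\sigma^2$.
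The mean of $N$ independent copies of $X$ is within $t$ of $\E X$ in operator norm, except with probability $2\ell\exp\left(-Nt^2/(2\sigma^2+4bt/3)\right)$.
\end{fact}

\begin{fact}[Bartlett decomposition]\label{fact:bartlett}
A $p\times n$ Gaussian matrix $G$ with $p\le n$ is the product of a lower triangular matrix and an independent matrix with orthonormal rows.
The squared diagonal entries $\zeta_1,\dots,\zeta_p$ of the triangular factor are independent, with $\zeta_i\sim\mathrm{Gamma}(n-i+1)$.
In particular $\det GG^\dagger=\prod_i\zeta_i$ has mean $n!/(n-p)!$, and $((GG^\dagger)^{-1})_{pp}=1/\zeta_p$.
\end{fact}

\begin{fact}\label{fact:gaussian}
Let $0\le k<n$, let $f$ be a function of a $p\times m$ matrix that depends only on its row space, and let $\Xi$ be a $p\times m$ Gaussian matrix. Then
\begin{align*}
\E_U\E_Kf(U_T)=\frac{k!}{n!}\,\E\left[\det(\Xi K\Xi^\dagger)f(\Xi)\right].
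\end{align*}
\end{fact}
\begin{proof}
For fixed $T$, $U_T$ is distributed as $(\Xi\Xi^\dagger)^{-1/2}\Xi$, which is independent of $\Xi\Xi^\dagger$.
The two sides are therefore proportional, and they agree when $f=1$.
\end{proof}

\begin{fact}\label{fact:moments}
Let $u,u'$ be two columns of a Haar-random $m\times m$ unitary.
For all matrices $A,B$,
\begin{align}
\E\left[(u^\dagger Au)(u^\dagger Bu)\right]=\frac{\Tr A\Tr B+\Tr AB}{m(m+1)}.\label{eq:twirl}
\end{align}
For traceless Hermitian $X$,
\begin{align*}
\norm{Xu}_{L^8}\le \frac{C\norm X_F}{\sqrt m},\qquad
\norm{u^\dagger Xu'}_{L^8}\le\frac{C\norm X_F}m,\qquad
\norm{u^\dagger Xu}_{L^4}\le\frac{C\norm X_F}m .
\end{align*}
\end{fact}
\noindent
These hold because $\E(uu^\dagger)^{\otimes r}$ is the normalized projector onto the symmetric subspace, and because $u'$ is uniform on the unit sphere of $u^\perp$ given $u$.

\subsection{Averages over the basis}

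We restate the lemma to be proven.
\haarlem*

\begin{proof}
Both $Z$ and the likelihood ratio depend only on the row space of $U_T$.
By \cref{fact:gaussian}, we may take $G$ and $H$ to be independent Gaussian matrices, with columns $g_i$ and $h_i$, provided we insert a weight.
Put $\Sigma=GG^\dagger$ and $G'=G\mathsf C+H\mathsf S$.
The weight is $\frac{k!}{n!}\det G'G'^\dagger$ for $\E_K$, and $\frac{k!}{n!}\det\Sigma$ for $\E_P$.
In this proof, a set used as a subscript selects columns.

(a) We have $Z_{ab}=h_a^\dagger\Sigma^{-1}g_b$.
Multiplying $g_b$ and $h_b$ by a common phase preserves the weight, so $Z_{ab}$ has mean zero for $a\ne b$.

For $a=b$, write $\det G'G'^\dagger=\sum_{\abs I=p}\abs{\det G'_I}^2$ and expand each minor linearly in its columns $g_i\cos\theta_i+h_i\sin\theta_i$.
Multiply by $Z_{aa}$ and average over the phase of each $h_i$.
A term survives only if $a\in I$ and, for some $J\subset I\setminus\{a\}$, the conjugated minor uses the columns $H_J$ while the other minor uses $H_{J\cup\{a\}}$.
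With $B=I\setminus(J\cup\{a\})$, this term equals $\sin\theta_a\cos\theta_a\prod_{i\in J}\sin^2\theta_i\prod_{i\in B}\cos^2\theta_i$ times
\begin{align}
\E\left[\det(G_B,h_a,H_J)\,\overline{\det(G_B,g_a,H_J)}\;h_a^\dagger\Sigma^{-1}g_a\right]
=j!\;\E\det\left[(G_B,g_a)^\dagger(G_B,\Sigma^{-1}g_a)\right],\label{eq:term}
\end{align}
where $j=\abs J$.
To get the right side we integrated over $h_a$, which replaces it by $\Sigma^{-1}g_a$, and then over $H_J$.

Let $\ell=p-j$.
By symmetry, the last expectation is the same for all $\binom n{\ell-1}(n-\ell+1)$ pairs $(B,a)$ with $\abs B=\ell-1$ and $a\notin B$.
The sum of the determinants over these pairs is
\begin{align}
\frac d{dt}\Big|_{t=0}\sum_{\abs{B'}=\ell}\det\left[G_{B'}^\dagger(1+t\Sigma^{-1})G_{B'}\right]
=\frac d{dt}\Big|_{t=0}e_\ell(\Sigma+t)=(p-\ell+1)\,e_{\ell-1}(\Sigma),
\end{align}
where $e_\ell$ is the $\ell$th elementary symmetric function of the eigenvalues.
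By \cref{fact:bartlett}, $\E e_{\ell-1}(\Sigma)=\binom n{\ell-1}p!/(p-\ell+1)!$.
Hence \cref{eq:term} equals $p!/(k+j+1)$.
Since $k!\,p!/n!=1/\binom np$, summing the terms gives
\begin{align}
\E_U\E_KZ_{aa}=\sin\theta_a\cos\theta_a\,\frac pn\,\E\frac1{k+1+\abs J}.
\end{align}
Here $I$ is a uniformly random $p$-set containing $a$, and $J$ contains each $i\in I\setminus\{a\}$ independently with probability $\sin^2\theta_i$.
As $\E\abs J\le s$, the right side is $\kappa\Delta_{aa}$ times a number in $[1-s/k,1]$.
Now (a) follows from $\norm\Delta_F\le\sqrt s$.

(b) We use the Cauchy decomposition~\cite[Section 5.6]{GW09}.
Under $\mathrm U(p)\times\mathrm U(n)$, the holomorphic polynomials in $G$ split into pairwise inequivalent irreducible components, indexed by partitions $\lambda$ with at most $p$ parts.
The component $\lambda$ has degree $\abs\lambda$ and contains $f_\lambda=\prod_i(\det G_{[i],[i]})^{\lambda_i-\lambda_{i+1}}$, which has degree $\lambda_i$ in row $i$.

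The Hermitian forms $\E\abs f^2$ and $\E[\abs f^2/\det\Sigma]$ are invariant, and the second is finite because $k\ge1$.
By Schur's lemma, the components are orthogonal for both forms, and the forms are proportional on each component.
Evaluating them on $f_\lambda$ with \cref{fact:bartlett} shows that the ratio of the second to the first is $\prod_{i=1}^p(n-i+\lambda_i)^{-1}$.

Let $\mathcal P$ be the span of all products of two minors of $G$, of any sizes including zero.
It is invariant, and its elements have degree at most two in each row.
It therefore contains only components with $\lambda_1\le2$.
Since $n-i\ge k$ for $i\le p$, every homogeneous $f\in\mathcal P$ of degree $2p-j$ satisfies
\begin{align}
\E\frac{\abs f^2}{\det\Sigma}\le\beta\left(1+\frac1k\right)^j\E\abs f^2,\qquad\beta=\prod_{i=1}^p\frac1{n-i+2}.\label{eq:forms}
\end{align}

Now $(\det G'G'^\dagger)^2=\sum_f\abs{f(G')}^2$, where $f$ ranges over the products of an ordered pair of $p\times p$ minors.
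Expand $f(G\mathsf C+H\mathsf S)$ in monomials of $H$.
Distinct monomials are orthogonal, and the coefficient of a monomial of degree $j$ is an element of $\mathcal P$ of degree $2p-j$.
By \cref{eq:forms},
\begin{align}
\E\frac{\abs{f(G')}^2}{\det\Sigma}
\le\beta\,\E\abs*{f\left(G\mathsf C+\sqrt{1+1/k}\,H\mathsf S\right)}^2
\le\beta\prod_{i=1}^n\left(1+\frac{\sin^2\theta_i}k\right)^2\E\abs{f(G)}^2 .
\end{align}
The last step holds because column $i$ of the argument is Gaussian with variance $1+\sin^2\theta_i/k$, and $f$ is homogeneous of degree at most two in each column.
Sum over $f$ and use $\beta\,\E(\det\Sigma)^2=n!/k!$. This gives
\begin{align}
1+\E_U\chi_U^2=\frac{k!}{n!}\,\E\frac{(\det G'G'^\dagger)^2}{\det\Sigma}\le e^{2s/k}.
\end{align}

(c) We have $\norm Z_F^2=\sum_{a=1}^qh_a^\dagger\Sigma^{-1}h_a$.
Under the weight $\det\Sigma$, the law of $\Sigma$ is unitarily invariant and $\zeta_p\sim\mathrm{Gamma}(k+2)$.
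Each summand is thus distributed as a ratio of independent $\mathrm{Gamma}(p)$ and $\mathrm{Gamma}(k+2)$ variables.
Its mean is $p/(k+1)$, and its second moment is $\frac{p(p+1)}{k(k+1)}\le(n/k)^2$.
The claims follow from linearity and Minkowski's inequality.
\end{proof}

\subsection{Fisher information in a single basis}

The proof of the next lemma reveals the electrons one at a time, and compares the information carried by each electron with that carried by the next.

\fisherlem*

\begin{proof}
Consider the path $K_{tA}$, and let a dot denote $d/dt$ at $t=0$.
Until Step 4, $U$ is fixed and expectations are under $P$.

List the elements of $S$ in a uniformly random order.
Condition on the history $h$ formed by the first $n-j$ of them.
By \cref{eq:dpp} and the Schur complement formula, the remaining $j$ elements are determinantal.
Their kernel $R$ is the rank-$j$ projector onto the vectors in the range of $K_{tA}^U$ that vanish on $h$.
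Below, $i$ and $l$ range over the modes outside $h$.

The next element is $i$ with probability $R_{ii}/j$, so its conditional score is $\sigma_i=\dot R_{ii}/R_{ii}$.
Let $a_j=\E\sigma_i^2$, averaged over $h$ and $i$.
The order of the elements carries no information, and successive conditional scores are uncorrelated. Therefore
\begin{align}
\mathcal I_{U,k}(A)=\sum_{j=k+1}^na_j .\label{eq:chain}
\end{align}
If $A\in\mathcal N_U$, then the diagonal of $K_{tA}^U$ has zero derivative, and so $a_n=0$.

\emph{Step 1: the speed of the conditional state.}
Write $R=vv^\dagger$ for a smooth path of $m\times j$ isometries, chosen so that $x=\dot v$ satisfies $v^\dagger x=0$.
Let $\psi\in(\mathbb C^m)^{\otimes n}$ be the normalized wedge product of the columns of $U(V+tV_\perp A)$, so that $\abs{\dot\psi}=\norm A_F$.
Decompose it as $\psi=\sum_h\ket h\otimes\psi_h$.
Then $\abs{\psi_h}^2$ is the probability $\pi_h$ of the history, and $\psi_h$ is a multiple of the wedge product of the columns of $v$.
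Splitting $\dot\psi_h$ into its parts parallel and orthogonal to $\psi_h$ gives $\abs{\dot\psi_h}^2\ge\dot\pi_h^2/(4\pi_h)+\pi_h\norm x_F^2$.
Summing over $h$, with the convention $\mathcal I_{U,n}=0$, we get
\begin{align}
\tfrac14\mathcal I_{U,j}(A)+\E\norm x_F^2\le\norm A_F^2 .\label{eq:speed}
\end{align}
This proves the first assertion.

We also need a bound for each history.
Define $G,H,Z$ using the set $h$, with $Z=0$ if $h$ is empty.
The range of $R$ consists of the vectors $U(V+tV_\perp A)y_t$ with $(G+tHA)y_t=0$.
For $y\in\ker G$ we may take $y_t=y-tZ^\dagger Ay+O(t^2)$, and the vector then has velocity $U(V_\perp-VZ^\dagger)Ay$.
Letting $y$ run over an orthonormal basis of $\ker G$ gives
\begin{align}
\norm x_F^2\le(1+\norm Z_F^2)\norm A_F^2 .\label{eq:speed-crude}
\end{align}

\emph{Step 2: a recursion for $a_j$.}
Let $j\ge2$, fix $h$, and put $c_{il}=\abs{R_{il}}^2/(R_{ii}R_{ll})$.
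The next two elements are $(i,l)$ with probability
\begin{align}
\frac{R_{ii}R_{ll}-\abs{R_{il}}^2}{j(j-1)}=\frac{R_{ii}R_{ll}(1-c_{il})}{j(j-1)} .
\end{align}
The score of the pair is $\sigma_i+\sigma_l+\tau_{il}$, where $\tau_{il}=-\dot c_{il}/(1-c_{il})$.
So the conditional score of the second element is $\sigma_l+\tau_{il}$.
The conditional mean of the score of the pair given $l$ is the marginal score $\sigma_l$.
Hence $\E[\sigma_l\tau_{il}]=-\E[\sigma_i\sigma_l]$, and
\begin{align}
\E(\sigma_l+\tau_{il})^2=\E\sigma_i^2-2\E[\sigma_i\sigma_l]+\E\tau_{il}^2 .
\end{align}
Using $\sum_iR_{ii}\sigma_i=\Tr\dot R=0$ and $\sum_l\abs{R_{il}}^2=R_{ii}$, we have
\begin{align}
-\E[\sigma_i\sigma_l]=\frac{\sum_{i,l}\abs{R_{il}}^2\sigma_i\sigma_l}{j(j-1)}\le\frac{\sum_iR_{ii}\sigma_i^2}{j(j-1)}=\frac{\E\sigma_i^2}{j-1}.
\end{align}
Averaging over $h$ yields
\begin{align}
(j-1)j\,a_{j-1}\le j(j+1)\,a_j+j(j-1)\,\E\tau_{il}^2 .\label{eq:recursion}
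\end{align}

\emph{Step 3: the last term of the recursion.}
Fix $h$ again, and let $\gamma=\max_{i\ne l}c_{il}$.
Let $v_i,x_i\in\mathbb C^j$ be the rows of $v$ and $x$, so that $c_{il}=\abs{\ip{v_i,v_l}}^2/(\abs{v_i}^2\abs{v_l}^2)$.
Let $y_{il}$ be the part of $v_l$ orthogonal to $v_i$.
The contribution of the motion of $v_i$ to $\dot c_{il}$ is
\begin{align}
\frac{2\re\left(\ip{v_l,v_i}\ip{x_i,y_{il}}\right)}{\abs{v_i}^2\abs{v_l}^2},
\end{align}
and that of $v_l$ is symmetric. Therefore
\begin{align}
j(j-1)\,\E[\tau_{il}^2\mid h]=\sum_{i\ne l}\frac{R_{ii}R_{ll}\,\dot c_{il}^2}{1-c_{il}}\le16\sum_{i\ne l}\frac{c_{il}}{1-c_{il}}\abs{\ip{x_i,y_{il}}}^2 .
\end{align}
We bound the last sum in two ways.
Since $\abs{y_{il}}^2=(1-c_{il})R_{ll}$ and $\sum_lc_{il}R_{ll}=1$, it is at most $\norm x_F^2$.
Also, $\ip{x_i,y_{il}}=\ip{x_i',v_l}$, where $x_i'$ is the part of $x_i$ orthogonal to $v_i$.
Since $v^\dagger v=1$, we have $\sum_l\abs{\ip{x_i',v_l}}^2\le\abs{x_i}^2$, so the sum is at most $\frac\gamma{1-\gamma}\norm x_F^2$.
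Using the first bound if $\gamma>1/2$ and the second otherwise,
\begin{align}
j(j-1)\,\E[\tau_{il}^2\mid h]\le32\,\gamma\norm x_F^2 .\label{eq:tau}
\end{align}

\emph{Step 4: typical histories have small $\gamma$.}
Now let $U$ be random as well.
The probability of $h$ depends only on the rows $U_h$.
Given $h$ and those rows, the other rows are a Haar-random basis of the orthogonal complement.
So $R$ is a uniformly random rank-$j$ projector on $m'=q+j$ coordinates.

The off-diagonal part of column $i$ of $R$ is $\sqrt{R_{ii}(1-R_{ii})}\,\xi$, with $\xi$ uniform on the unit sphere of $\mathbb C^{m'-1}$.
Thus $c_{il}\le\abs{\xi_l}^2/R_{ll}$.
We have $\Pr[\abs{\xi_l}^2>z]=(1-z)^{m'-2}$.
Also $R_{ll}\sim\mathrm{Beta}(j,m'-j)$, so $\Pr[R_{ll}\le j/(2m')]\le e^{-j/6}$ by \cite[Lemma 2.2]{DG03}.
By a union bound, for a large enough constant $C_0$ the event
\begin{align}
\mathcal B_j=\{\gamma>C_0\log m/j\}
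\end{align}
has probability at most $m^{-16}$. (It is empty when $j\le C_0\log m$.)

Let $b_U=\sum_{j=2}^n\E_P[(1+\norm Z_F^2)1_{\mathcal B_j}]$, where the $j$th term uses histories of length $n-j$.
Note that $b_U$ does not depend on $A$.
By Cauchy--Schwarz and \cref{lem:haar}(c), $\E_Ub_U\le n(1+D)m^{-8}\le m^{-4}$.
So $b_U\le1$ with probability at least $1-m^{-4}$.

Fix such a $U$ and any $A\in\mathcal N_U$.
Iterate \cref{eq:recursion} from $a_n=0$.
Bound each increment by \cref{eq:tau}, using \cref{eq:speed} off $\mathcal B_j$ and \cref{eq:speed-crude} on it.
For every $j$ this gives
\begin{align}
j(j+1)\,a_j\le32\left(\sum_{j'=2}^n\frac{C_0\log m}{j'}+b_U\right)\norm A_F^2\le\Lambda\norm A_F^2,\qquad\Lambda=32(C_0\log^2m+1).
\end{align}
The lemma now follows from \cref{eq:chain}, since $\sum_{j>k}\frac1{j(j+1)}\le\frac1k$.
\end{proof}

\section{A coarse estimate from pair correlations}\label{sec:coarse}

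This section proves the following lemma.
We first obtain an estimate with small relative error in Frobenius norm, and then use symmetry to convert it into an estimate in operator norm.

\coarselem*

\subsection{The mean of the pair correlations}

Let $M=K-\frac nm1$ and $\nu=\norm M_F^2=nq/m\in[n/2,n]$.
For a basis $U$, define the weights
\begin{align}
w_{il}=\frac{m(m+1)}\nu\abs{M^U_{il}}^2\quad(i\ne l),\qquad w_{ii}=0 .
\end{align}
By \cref{fact:moments}, $\norm{w_{il}}_{L^4}\le C$.
Let $z\in\{0,\pm1\}^m$ be the difference of the indicator vectors of two independent outcomes $S,S'$ in the basis $U$.
By \cref{eq:dpp}, $\E[z_iz_l\mid U]=-2\abs{K^U_{il}}^2$ for $i\ne l$.
So we estimate $w_{il}$ without bias by the sample mean $\hat w_{il}$ of $-\frac{m(m+1)}{2\nu}z_iz_l$, and we set $\hat w_{ii}=0$.

On the real space of traceless Hermitian matrices, define the self-adjoint operator
\begin{align}
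\mathcal Q_U(X)=U^\dagger(w\circ X^U)U,
\end{align}
where $\circ$ is the entrywise product.
Let $\hat{\mathcal Q}_U$ be the same operator with $\hat w$ in place of $w$.

\begin{lemma}\label{lem:pair}
For traceless Hermitian $X$,
\begin{align*}
\norm*{\E_U\mathcal Q_U(X)-X-\frac{\ip{M,X}}\nu M}_F\le\frac C{\sqrt n}\norm X_F,\qquad\E_U\norm{\mathcal Q_U(X)}_F^2\le C\norm X_F^2 .
\end{align*}
\end{lemma}
\begin{proof}
The second bound follows from Cauchy--Schwarz and \cref{fact:moments}, applied to each entry.
For the first, by self-adjointness it suffices to compare quadratic forms.
Let $u,u'$ be as in \cref{fact:moments}, and let $a$ and $b$ be the parts of $Mu$ and $Xu$ orthogonal to $u$.
Averaging over $u'$ with \cref{eq:twirl} in dimension $m-1$ gives
\begin{align}
\ip{X,\E_U\mathcal Q_U(X)}=\frac{m(m+1)}\nu\,\E\left[\abs a^2\abs b^2+\abs{\ip{a,b}}^2\right].
\end{align}
Replacing $a,b$ by $Mu,Xu$ changes the expectation by at most
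\begin{align}
C\,\E\left[\abs{u^\dagger Mu}\,\abs{Mu}\,\abs{Xu}^2+\abs{u^\dagger Xu}\,\abs{Xu}\,\abs{Mu}^2\right]\le C\nu\norm X_F^2\,m^{-5/2}.
\end{align}
After the replacement, \cref{eq:twirl} evaluates the quadratic form as $\norm X_F^2+\left(\ip{M,X}^2+2\Tr M^2X^2\right)/\nu$.
Finally, $\Tr M^2X^2\le\norm X_F^2$ and $\nu\ge n/2$.
\end{proof}

\subsection{Estimates in Frobenius norm}

\begin{lemma}\label{lem:weak}
Let $n_0\le n\le m/2$.
In either of the following ways, one can find a rank-$n$ projector $\hat P$ with $d(K,\hat P)\le n/50$, with probability $0.95$ and in polynomial time.
\begin{enumerate}
\item[(a)] Use $O(1)$ bases and $O(nm\log m)$ copies, provided that $n\ge\log m$ and a projector $\Kref\preceq K$ of rank $n/2$ is known.
\item[(b)] Use $O(\log m)$ bases and $O(m^2\log m)$ copies.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\omega>0$ be a small absolute constant. The implied constants and $n_0$ may depend on it.

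(a) Let $X=\Kref-\frac n{2m}1$, so that $\ip{M,X}=\nu/2$ and $\norm X_F^2\le n$.
Let $\hat X$ be the average of $\hat{\mathcal Q}_U(X)$ over a large constant number of bases.
We output $\round(Y)$ for $Y=\frac nm1+2(\hat X-X)$.

If the weights were exact, then $Y=K+E_1$, and \cref{lem:pair} with Markov's inequality would give $\norm{E_1}_F\le\omega\sqrt n$ with probability $0.99$.
By \cref{fact:round}, it remains to show that estimating the weights changes $Y$ by at most $\omega$ in operator norm, with probability $0.96$.

We claim that for $b=Cn/m$, except with probability $m^{-10}$ over $U$ and $S$,
\begin{align}
\max_iK^U_{ii}\le b\qquad\text{and}\qquad\norm{(K^U)_{S,S}}\le b .\label{eq:small-blocks}
\end{align}
This is trivial if $n\ge cm$.
Otherwise, recall that for $p\le p'$ the singular values of a $p\times p'$ Gaussian matrix lie within $C\sqrt p+t$ of $\sqrt{p'}$, except with probability $2e^{-ct^2}$~\cite{Ver12}.
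A fixed principal block of $K^U$ of size $p\le n$ is distributed as $(\Xi\Xi^\dagger)^{-1/2}\Xi WW^\dagger\Xi^\dagger(\Xi\Xi^\dagger)^{-1/2}$.
Since $n\ge\log m$, its norm is at most $b$ except with probability $m^{-30}$.
For the random block $S$, apply \cref{fact:gaussian} with $k=0$.
The weight there has second moment $n+1$ by \cref{fact:bartlett}, so Cauchy--Schwarz proves the claim.

Fix a basis satisfying the first bound in \cref{eq:small-blocks}.
One pair of outcomes contributes $-\frac{m(m+1)}{2\nu}B$ to the sample mean $\hat w\circ X^U$, where $B$ is the off-diagonal part of $\diag(z)\Kref^U\diag(z)$.
We always have $\norm B\le1$.
If $S$ and $S'$ satisfy the second bound in \cref{eq:small-blocks}, then $\norm B\le2b$, because $0\preceq\Kref\preceq K$.

For the analysis, set $B$ to zero when $S$ or $S'$ violates that bound.
Except with probability $O(m^{-4})$, this changes none of our samples and moves each conditional mean by $O(m^{-2})$.
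After this change, $\E[B^2\mid U]\preceq4b^2\,\E[\diag(z)^2\mid U]\preceq8b^3$.
Each contribution therefore has norm $O(m)$ and second moment $O(nm)$.
By \cref{fact:bernstein}, $O(nm\log m)$ pairs per basis give the required accuracy.

(b) Use $N'$ pairs of outcomes per basis, and clip each $\hat w_{il}$ to $[0,w_{\max}]$.
By \cref{eq:dpp}, $\E[z_i^2z_l^2]\le4\,\E_U[K^U_{ii}K^U_{ll}]\le8n^2/m^2$.
Clipping adds at most $w_{il}^2/w_{\max}$ to the error. Hence
\begin{align}
\norm{\hat w_{il}-w_{il}}_{L^2}\le Cm/\sqrt{N'}+C/w_{\max}\le\omega
\end{align}
for a constant $w_{\max}$ and $N'=O(m^2)$.
By Cauchy--Schwarz and \cref{fact:moments}, the quadratic forms of $\E\hat{\mathcal Q}_U$ and $\E\mathcal Q_U$ differ by at most $C\omega\norm X_F^2$.

Since $0\preceq\hat{\mathcal Q}_U\preceq w_{\max}$, we can apply \cref{fact:bernstein} in dimension $m^2-1$.
With \cref{lem:pair}, it shows that the average of $\hat{\mathcal Q}_U$ over $O(\log m)$ bases is within $C\omega$ of $\Id+M\ip{M,\cdot}/\nu$, with probability $0.99$.
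The latter operator has spectral gap $1$.
So the top unit eigenvector $X$ of the average is within $1/10$ of $\pm M/\sqrt\nu$.

To find the sign, measure one copy in a further basis and let $\xi=(m+1)\sum_{i\in S}X^U_{ii}$.
Its conditional mean given $U$ is $(m+1)\sum_iM^U_{ii}X^U_{ii}$.
Its conditional variance is at most $(m+1)^2\sum_iK^U_{ii}(X^U_{ii})^2$, by \cref{eq:dpp} and the positive semidefiniteness of the matrix $(\abs{K^U_{il}}^2)$.
By \cref{fact:moments}, $\E\xi=\ip{M,X}$ and $\E\xi^2\le C\nu$.
Since $\abs{\ip{M,X}}\ge0.9\sqrt\nu$, the mean of $O(1)$ independent values of $\xi$ has the right sign with probability $0.99$.
After correcting the sign of $X$, we output $\round(\frac nm1+\sqrt\nu X)$.
By \cref{fact:round}, $d(K,\hat P)\le\nu/50$.
\end{proof}

\subsection{From Frobenius norm to operator norm}

\begin{proof}[Proof of \cref{lem:coarse}]
For (a), let $n'=n+\lceil\log m\rceil$.
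Append $2n'-n$ occupied modes and equally many empty ones, and let $\Kref$ project onto $n'$ of the occupied ancillas.
The enlarged projector $\tilde K$ has rank $\tilde n=2n'$ and satisfies the hypotheses of \cref{lem:weak}(a).
For (b), let $\tilde K=K$, $\tilde n=n$, and $\Kref=0$.
In both cases \cref{lem:weak} gives $\hat P$ with $\E\,d(\tilde K,\hat P)\le0.07\,\tilde n$.

Let $g$ be a unitary that commutes with $\tilde K$ and $\Kref$.
Replacing every basis $U$ by $Ug$ preserves the joint law of the bases and outcomes, and turns $\hat P$ into $g^\dagger\hat Pg$.
Therefore
\begin{align}
\E\hat P=\alpha(\tilde K-\Kref)+\alpha'\Kref+\beta(1-\tilde K)
\end{align}
for some scalars $\alpha,\alpha',\beta$.
We have $\Tr[(1-\hat P)\tilde K]=\Tr[\hat P(1-\tilde K)]=d(\tilde K,\hat P)$.
Since $\tilde K-\Kref$ has rank at least $\tilde n/2$ and $1-\tilde K$ has rank at least $\tilde n$, it follows that $\alpha\ge0.86$ and $\beta\le0.07$.

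Average $O(\eta^{-2}\log m)$ independent outputs $\hat P$, and let $Y$ be the block of the average on the original modes.
By \cref{fact:bernstein}, $\norm{Y-\beta1-(\alpha-\beta)K}\le\eta/4$ with probability $0.99$.
Rounding is unaffected by shifts and positive rescalings, so $P_0=\round(Y)$ is within $\eta$ of $K$ by \cref{fact:round}.
The costs are those of \cref{lem:weak} multiplied by $O(\log m)$.
In case (a) the number of copies is $O((n+\log m)m\log^2m)=O(D\log^3m)$.
\end{proof}

\section{Learning a Slater determinant}\label{sec:learning}

We now assemble the algorithm and prove the main theorem.

\mainthm*

\begin{proof}
The complement of $S$ is determinantal with kernel $(1-K)^U$.
By exchanging occupied and empty modes in the records, we may thus assume $n\le m/2$.
If $n<n_0$, append $n_0$ occupied and $n_0$ empty modes, and at the end round the block of the output on the original modes.
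This changes $D$ by a constant factor and, by \cref{fact:round}, the final value of $d$ by a factor of at most $4$.
So we assume $n_0\le n\le m/2$.

It suffices to achieve $d(K,P)\le\epsilon$ with probability $3/4$.
Indeed, we can repeat such a procedure $O(\log(1/\delta))$ times and keep the output whose median Frobenius distance to all the outputs is smallest.
With probability $1-\delta$ a majority of the runs succeed, and then the chosen output has $d\le9\epsilon$ by the triangle inequality.
Rescaling $\epsilon$ by a constant gives the theorem.

Let $P_0$ be given by \cref{lem:coarse}, for a constant $\eta\le1/100$ to be fixed below, and condition on $\norm{P_0-K}\le\eta$.
A \emph{refinement step} takes an estimate $P$ and a parameter $k$.
It reads $N$ outcomes, divided equally among $r$ bases that have not been used before, and proceeds as follows.
\begin{enumerate}
\item Erase $k$ random elements of each outcome, and let $\hat\Delta$ be the sample mean of $\kappa^{-1}\Pi_UZ$.
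\item Let $Y=P+V_\perp\hat\Delta V^\dagger+V\hat\Delta^\dagger V_\perp^\dagger$.
\item Clip the eigenvalues of $Y-P_0$ to $[-\eta,\eta]$, add $P_0$ back to get $Y'$, and output $P'=\round(Y')$.
\end{enumerate}
We need two lemmas, which are proven after the present proof.

\begin{lemma}\label{lem:step}
There are a constant $c_1>0$ and $r=O(\log^2m)$, both independent of $\eta\le1/100$, with the following property.
Suppose that $\norm{P-K}\le4\eta$, $1\le k\le c_1n$, and $s=d(K,P)\le c_1k$.
Then $\norm{P'-K}\le4\eta$, and there is an event $\mathcal G$ of probability at least $1-rm^{-4}$ such that
\begin{align*}
\E\left[d(K,P')1_{\mathcal G}\right]\le\frac s4+\frac{128\,kD}N .
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:last}
Given $P$ with $d(K,P)\le m^{-11}$, one can find $P'$ with $d(K,P')\le\epsilon$, with probability $0.9$ and in $\mathrm{poly}(m,\epsilon^{-1})$ time, from $O(D/\epsilon)$ copies divided equally among $O(\log m)$ unused Haar-random bases.
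\end{lemma}

Let $\eta=\min\{1/100,c_1/20\}$ and $\epsilon_1=\max\{\epsilon,m^{-11}\}$. Set
\begin{align}
s_t=\eta^2n2^{-t},\qquad k_t=\left\lceil40(t+1)^2s_t/c_1\right\rceil,
\end{align}
and let $N_t$ be the least multiple of $r$ that is at least $512\,k_tD/s_t$.
Since $(t+1)^22^{-t}\le9/4$, we have $k_t\le c_1n$ when $n_0$ is large.
Let $t_*=O(\log m)$ be the first index with $s_{t_*}\le\epsilon_1/100$.
For $t<t_*$, obtain $P_{t+1}$ from $P_t$ by a refinement step with parameters $k_t$ and $N_t$.

Let $\mathcal E_t$ be the event that, at every step $t'<t$, we had $d(K,P_{t'})\le c_1k_{t'}$ and the event $\mathcal G$ of that step occurred.
Initially $d(K,P_0)\le\eta^2n=s_0$.
By \cref{lem:step} and induction,
\begin{align}
\E\left[d(K,P_t)1_{\mathcal E_t}\right]\le s_t\qquad\text{for all }t\le t_* .
\end{align}
Markov's inequality then gives
\begin{align}
\Pr[\mathcal E_t\setminus\mathcal E_{t+1}]\le\frac1{40(t+1)^2}+rm^{-4},\qquad
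\Pr\left[\mathcal E_{t_*}\text{ and }d(K,P_{t_*})>\epsilon_1\right]\le\frac1{100}.
\end{align}
Including the failure probability of \cref{lem:coarse}, we get $d(K,P_{t_*})\le\epsilon_1$ with probability at least $0.9$.
If $\epsilon<\epsilon_1$, we finish with \cref{lem:last}.
The overall success probability exceeds $3/4$.

The refinement steps use $rt_*=O(\log^3m)$ bases, and their total number of copies is
\begin{align}
\sum_{t<t_*}N_t=O\left(\sum_{t<t_*}\left(D(t+1)^2+\frac D{s_t}\right)\right)=O\left(D\log^3m+\frac D\epsilon\right).
\end{align}
Adding the costs of \cref{lem:coarse,lem:last} gives the stated bounds.
The two parts of \cref{lem:coarse} give the versions with and without ancillas.
Neither the bases nor the numbers of copies measured in them depend on any outcome.
\end{proof}

\begin{proof}[Proof of \cref{lem:step}]
The matrix $Y'$ is the Frobenius projection of $Y$ onto the operator-norm ball of radius $\eta$ around $P_0$.
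This ball is convex and contains $K$.
So $\norm{Y'-K}\le2\eta$ and $\norm{Y'-K}_F\le\norm{Y-K}_F$.
By \cref{fact:round,eq:cs}, $\norm{P'-K}\le4\eta$ and
\begin{align}
d(K,P')\le2\norm{Y-K}_F^2=4\norm{\hat\Delta-\Delta}_F^2+4\sum_i\sin^4\theta_i\le4\norm{\hat\Delta-\Delta}_F^2+64\eta^2s .\label{eq:step-det}
\end{align}

Call a basis good if the second assertion of \cref{lem:fisher} holds for it, and let $\mathcal G$ be the event that all $r$ bases are good.
Let $\tilde\Delta$ be $\hat\Delta$ with the contributions of the other bases set to zero, so that $\tilde\Delta=\hat\Delta$ on $\mathcal G$.

Let $L=\Pr_K[T]/\Pr_P[T]$ and $\mu_U=\E_KZ=\E_P[Z(L-1)]$.
By Cauchy--Schwarz, $\re\ip{A,\mu_U}\le\frac12\sqrt{\mathcal I_{U,k}(A)}\,\chi_U$ for every $A$.
So \cref{lem:fisher} gives
\begin{align}
\norm{\mu_U}_F^2\le\chi_U^2,\qquad\text{and}\qquad\norm{\Pi_U\mu_U}_F^2\le\frac\Lambda{4k}\chi_U^2\quad\text{for good }U.\label{eq:mu}
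\end{align}
Taking $c_1\le1/2$, we have $\kappa^{-1}\le4k$. By \cref{lem:haar}(b,c) and Cauchy--Schwarz,
\begin{align}
\E_U\chi_U^2\le\frac{4s}k,\qquad\E_U\E_K\norm Z_F^2=\E_U\E_P\left[L\norm Z_F^2\right]\le e^{s/k}\frac Dk\le\frac{2D}k .\label{eq:second}
\end{align}

We first bound the bias of $\tilde\Delta$.
Haar invariance implies that $\E_U[\Id-\Pi_U]$ commutes with the irreducible action of $\mathrm U(q)\times\mathrm U(n)$ on $q\times n$ matrices.
It is therefore a scalar, and its trace shows that this scalar is at most $m/D\le2/n$.
For every fixed $A$ with $\norm A_F=1$,
\begin{align}
\abs*{\E_U\ip{A,(\Id-\Pi_U)\mu_U}}^2\le\E_U\norm{(\Id-\Pi_U)A}_F^2\;\E_U\norm{\mu_U}_F^2\le\frac2n\cdot\frac{4s}k .
\end{align}
Similarly, discarding the bases that are not good changes $\E_U[\Pi_U\mu_U]$ by at most $m^{-2}\sqrt{4s/k}$.
Together with \cref{lem:haar}(a), these give
\begin{align}
\norm{\E\tilde\Delta-\Delta}_F\le\frac{s^{3/2}}k+4k\left(\sqrt{\frac2n}+\frac1{m^2}\right)\sqrt{\frac{4s}k}\le\left(c_1+20\sqrt{c_1}\right)\sqrt s .
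\end{align}

The variance of $\tilde\Delta$ has one part from the choice of bases and one from the outcomes.
By \cref{eq:mu,eq:second},
\begin{align}
\E\norm{\tilde\Delta-\E\tilde\Delta}_F^2\le16k^2\left(\frac1r\cdot\frac\Lambda{4k}\cdot\frac{4s}k+\frac1N\cdot\frac{2D}k\right)=\frac{16\Lambda s}r+\frac{32kD}N .
\end{align}
Substituting both bounds into \cref{eq:step-det}, with $c_1=10^{-5}$ and $r=\lceil640\Lambda\rceil$, proves the lemma.
\end{proof}

\begin{proof}[Proof of \cref{lem:last}]
Let $\mathcal A$ be the ball $\norm A_F\le m^{-5}$.
By \cref{eq:cs}, $K=K_{A_*}$ for $A_*=\mathsf{SC}^{-1}\in\mathcal A$.
For any $A$ and $A'$,
\begin{align}
d(K_A,K_{A'})=\norm{(1-K_{A'})K_A}_F^2\le\norm{(1-K_{A'})(V+V_\perp A)}_F^2\le\norm{A-A'}_F^2,\label{eq:chart}
\end{align}
since the singular values of $V+V_\perp A$ are at least $1$.
It thus suffices to estimate $A_*$.

We keep $P$ fixed, take $k=1$, and let $\tilde Z=Z\,1_{\norm Z_F\le m^3}$.
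Write $\operatorname{avg}_U$ for the average over our $O(\log m)$ bases, and define
\begin{align}
F(A)=\kappa^{-1}\operatorname{avg}_U\E_{K_A}\tilde Z .
\end{align}
We will show that the derivative $F'$ of this map between real vector spaces is close to the identity on $\mathcal A$.

By \cref{eq:score}, $F'(0)$ is the average of the operators $A\mapsto2\kappa^{-1}\E_P[\tilde Z\re\ip{Z,A}]$.
They are positive semidefinite, and their norms are at most $8$ by the first assertion of \cref{lem:fisher}.
Under $\E_U\E_P$, the law of $Z$ is invariant under left and right multiplication by unitaries.
So, by \cref{lem:haar}(c), the Haar mean of these operators would be $\Id$ without the truncation, and the truncation changes it by at most $8D^2/m^6$.
By \cref{fact:bernstein}, $\norm{F'(0)-\Id}\le1/8$ with probability $0.99$.

Next we bound the second derivative.
The state with 1-RDM $K_A$ is proportional to $\phi_A=e^{\hat A}\phi_0$, where $\phi_0$ is the state with 1-RDM $P$ and $\hat A$ is the second quantization of $V_\perp AV^\dagger$.
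The operators $\hat A$ commute with each other, and $\norm{\hat A}\le\sqrt n\norm A_F$.
On $\mathcal A$, therefore, $1\le\abs{\phi_A}\le e$, and the first two derivatives of $\phi_A$ are $O(\sqrt n)$ and $O(n)$.
For $\norm B_F=1$, the quantity $\re\ip{B,F(A)}$ is the expectation in $\phi_A/\abs{\phi_A}$ of a fixed observable of norm at most $4m^3$.
Hence $\norm{F''}=O(m^4)$ on $\mathcal A$.
As $\mathcal A$ has radius $m^{-5}$ and $m\ge2n_0$ is large,
\begin{align}
\norm{F'(A)-\Id}\le1/4\qquad\text{for all }A\in\mathcal A.\label{eq:contraction}
\end{align}

By Markov's inequality, $\operatorname{avg}_U\E_P\norm Z_F^2\le100D$ with probability $0.99$.
For $A\in\mathcal A$, \cref{eq:chart} shows that the states with 1-RDMs $K_A$ and $P$ are within $m^{-5}$ in trace distance.
So $\operatorname{avg}_U\E_{K_A}\norm{\tilde Z}_F^2\le100D+m$.
Consequently $N$ samples from $K_A$, divided equally among the bases, estimate $F(A)$ with mean squared error $O(D/N)$.

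Let $\hat F$ be this estimate of $F(A_*)$, computed from the measured copies.
Starting from $A_0=0$, let $A_{t+1}$ be the projection onto $\mathcal A$ of $A_t+\hat F-\hat F_t$.
Here $\hat F_t$ estimates $F(A_t)$ from $N$ new samples of $K_{A_t}$ in the same bases.
These are generated classically, in polynomial time, by the sequential sampler described in the proof of \cref{lem:fisher}.
By \cref{eq:contraction},
\begin{align}
\left(\E\norm{A_{t+1}-A_*}_F^2\right)^{1/2}\le\frac14\left(\E\norm{A_t-A_*}_F^2\right)^{1/2}+C\sqrt{D/N}.
\end{align}
With $N=O(D/\epsilon)$ and $t=O(\log(1/\epsilon))$ we reach $\E\norm{A_t-A_*}_F^2\le\epsilon/100$.
By Markov's inequality and \cref{eq:chart}, $P'=K_{A_t}$ has the required accuracy.
\end{proof}

\section{The lower bound on the number of copies}\label{sec:lower}

\lowerlem*

\begin{proof}
As $\ket\psi$ ranges over Slater determinants, the vectors $\ket\psi^{\otimes N}$ span the irreducible representation of $\mathrm U(m)$ whose Young diagram has $n$ rows of length $N$.
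By the Weyl formula, its dimension is
\begin{align}
d_N=\prod_{i=1}^n\prod_{j=1}^{m-n}\frac{N+i+j-1}{i+j-1}.
\end{align}
Let $\Gamma_N$ be the projector onto it.
For Haar-random $\ket\psi$ we have $\E(\ket\psi\bra\psi)^{\otimes N}=\Gamma_N/d_N$, and also $\Gamma_{N+t}\preceq\Gamma_N\otimes1$.
For a measurement $\{E_x\}$ with outputs $\ket{\phi_x}$, it follows that
\begin{align}
\E\abs{\braket{\phi_x|\psi}}^{2t}=\frac1{d_{N+t}}\sum_x\Tr\left[\Gamma_{N+t}\left(E_x\otimes(\ket{\phi_x}\bra{\phi_x})^{\otimes t}\right)\right]\le\frac{d_N}{d_{N+t}}\le\left(1+\frac t{N+m}\right)^{-D},
\end{align}
where $D=n(m-n)$.
For $t=\lceil1/\epsilon\rceil$, the left side is at least $\frac23(1-\epsilon)^t\ge\frac1{12}$.
Hence $t/(N+m)\le12^{1/D}-1\le11/D$.
\end{proof}

\end{document}
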